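# A Short Pathwise Convergence Proof for Federated Learning with Proximal Variance Reduced Gradients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedProxVR is a Federated Learning (FL) algorithm in which each device runs proximal SVRG or SARAH and a server averages the results. Dinh et al. proved that it converges at rate $O(1/T)$ on non-convex losses. Their proof first shows, through variance estimates, that the devices solve their local problems accurately. We give an elementary proof of the same theorem that omits this stage. The hypotheses of the theorem force the proximal penalty to be large. Under such a penalty, every local iterate is close to a single gradient step from the global model, whichever samples are drawn. One application of the smoothness inequality then gives the result. The argument also improves the constant and removes the upper bound on the number of local iterations.

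## KEYWORDS

Federated Learning, Variance Reduction, Proximal Methods, Non-convex Optimization

## 1 INTRODUCTION

In FL, devices train a shared model by alternating local computation with averaging at a server [2]. Since the devices hold different data, their local models drift apart, and a convergence proof has to control this drift. FedProx [3] limits it with a quadratic penalty. FedProxVR, due to Dinh et al. [1], combines that penalty with the gradient estimators SVRG [4] and SARAH [5].

The main theorem of [1] bounds the average squared gradient norm of the global models. Its proof has two stages. The first shows that each device approximately minimizes its penalized loss. It uses a gradient mapping, an imported one-step inequality, an imported variance bound for each estimator, and two different telescoping arguments. The second stage compares the local models with the exact local minimizers by strong convexity, and deduces that the global loss decreases. Together, the stages occupy three lemmas and equations (25)–(87) of [1].

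We show that the decrease can be read directly from the update rule. Our contributions are the following:

- We prove that *each local iterate is a gradient step with small relative error, on every sample path*. This takes a short induction for SVRG and a geometric series for SARAH.
- We deduce *Theorem 1 of [1] at full strength*, for both estimators and with the stated constant. The proof uses no variance bound, unbiasedness, gradient mapping, strong convexity or local minimizer. The only result it quotes is the quadratic upper bound for smooth functions.
- The same proof gives *a better constant under fewer hypotheses*. Once the penalty is large enough, the algorithm converges for every step size and every positive number of local iterations.

Sections 2 and 3 describe earlier work and the setting. Section 4 states the algorithm and the results, and the Appendix contains the complete proofs.

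## 2 RELATED WORKS

One line of work treats the local update as an inexact solution of a proximal problem. Li et al. [3] analyzed FedProx in this way under bounded gradient dissimilarity. Yuan and Li [6] removed the dissimilarity assumption for Lipschitz losses, at a slower rate. Dai et al. [7] recently used a relative-error test in a drift-corrected method. Such analyses take local accuracy as an input, which must be verified separately for the solver in use. In [1], this is done with estimates from [5, 8, 9]. Short accounts of SARAH such as [10] also pass through a bound on the mean squared error of the estimator. The proof in [1] is the only earlier proof of its theorem that we know.

A second line of work views a whole round as a perturbed gradient step, and we borrow several ideas from it. Wang et al. [11] wrote the FedProx update as a geometrically weighted sum of local gradients, and our identity (13) is the analogue for the proximal step. Bounding client drift by the gradient at the start of a round is a standard device [12, 13]. Analyses of shuffled SARAH and SVRG compare the directions used in an epoch with the initial gradient [14, 15]. The bounds in [14] hold for every permutation of the data, with a step size that shrinks with the epoch length. Geometric decay of SARAH's inner steps was shown, in expectation and under strong convexity, in [5].

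What we add is the observation that the penalty required in [1] already gives a deterministic drift bound, uniform in the step size and the loop length. This bound is strong enough to replace the local convergence analysis altogether.

## 3 SYSTEM MODEL

We use the setting of [1]. Device $n\in\{1,\dots,N\}$ holds a set $\mathcal D_n$ of $D_n$ samples, and sample $i$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. With weights $p_n:=D_n/\sum_m D_m$, the local and global losses are

$$F_n(w):=\frac1{D_n}\sum_{i\in\mathcal D_n}f_i(w),\qquad \bar F(w):=\sum_{n=1}^N p_nF_n(w).$$

The function $\bar F$ is bounded below, and all norms are Euclidean.

**Assumption 1.** *There are constants $L,\lambda,\sigma_n>0$ such that, for all $i,n,w,w'$,*

$$\|\nabla f_i(w)-\nabla f_i(w')\|\le L\|w-w'\|,\tag{1}$$

$$F_n(w)+\langle\nabla F_n(w),w'-w\rangle\le F_n(w')+\tfrac\lambda2\|w-w'\|^2,\tag{2}$$

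$$\|\nabla F_n(w)-\nabla\bar F(w)\|\le\sigma_n\|\nabla\bar F(w)\|.\tag{3}$$

We list (2) because $\lambda$ appears in the theorem of [1], but our proof does not use this inequality. We write

$$\bar\sigma^2:=\sum_n p_n\sigma_n^2,\qquad B:=\sqrt{1+\bar\sigma^2}\ge1 .$$

## 4 ALGORITHM DESIGN AND ANALYSIS

We recall the algorithm, state the convergence results, and give an explicit choice of parameters.

### 4.1 Algorithm Design

FedProxVR has a penalty $\mu>0$, a step size $\eta=1/(\beta L)$ with $\beta>0$, and a number $\tau\ge1$ of local iterations. In round $s$, the penalty function and its proximal map are

$$h_s(w):=\frac\mu2\|w-\bar w^{(s-1)}\|^2,\qquad \operatorname{prox}_{\eta h_s}(y)=\frac{y+\eta\mu\,\bar w^{(s-1)}}{1+\eta\mu}.\tag{4}$$

We omit the indices $n$ and $s$ from the local iterates.

**Algorithm 1 (FedProxVR [1]).** Start from $\bar w^{(0)}$. For $s=1,2,\dots$, perform the following updates.

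**Local model update:** Each device $n$ sets $w_0=\bar w^{(s-1)}$ and $v_0=\nabla F_n(w_0)$, and computes

$$w_{t+1}=\operatorname{prox}_{\eta h_s}(w_t-\eta v_t),\qquad t=0,\dots,\tau.\tag{5}$$

For $t\ge1$, the direction $v_t$ is formed from a uniformly drawn sample $i_t\in\mathcal D_n$ by one of the rules

$$v_t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_{t-1})+v_{t-1}\qquad\text{(SARAH)},\tag{6a}$$

$$v_t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_0)+v_0\qquad\text{(SVRG)}.\tag{6b}$$

The device then draws $t_n$ uniformly from $\{0,\dots,\tau\}$ and returns $w_n^{(s)}=w_{t_n}$.

**Global model update:** The server sets $\bar w^{(s)}=\sum_n p_nw_n^{(s)}$.

### 4.2 FedProxVR's Convergence Analysis

The analysis depends on two ratios,

$$\kappa:=\frac L\mu,\qquad \rho:=\frac1{1+\eta\mu}=\frac{\beta L}{\beta L+\mu}\in(0,1).$$

We begin with the local update.

**Lemma 1.** *Assume (1) and $\kappa\le1/2$, and let $g=\nabla F_n(w_0)$. For either estimator, every sequence of samples, and every $0\le t\le\tau$,*

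$$\big\|\mu(w_0-w_t)-(1-\rho^t)g\big\|\le2\kappa(1-\rho^t)\|g\|.\tag{7}$$

**Remark 1.**

(1) The lemma says that $w_t$ is a gradient step from $w_0$ with step size $(1-\rho^t)/\mu$ and relative error at most $2\kappa$.

(2) Variance reduction matters only because (6a) and (6b) start from the exact gradient and modify it by gradient differences, which smoothness controls. Plain stochastic gradients do not have this form.

For the global update, let $\Delta:=\mathbb E[\bar F(\bar w^{(0)})]-\inf\bar F$, and define

$$c:=\frac1{\tau+1}\sum_{t=0}^{\tau}(1-\rho^t)\in(0,1),\qquad \Theta_*:=\frac c\mu\Big(1-2\kappa(B+B^2)\Big).$$

**Theorem 1.** *Assume (1) and (3), and run FedProxVR with either estimator.*

*a) If $2\kappa(B+B^2)<1$, then for every $T\ge1$,*

$$\frac1T\sum_{s=1}^T\mathbb E\|\nabla\bar F(\bar w^{(s)})\|^2\le\frac{\Delta}{\Theta_*T}.\tag{8}$$

*b) Let $\theta\in(0,1)$ and $\tilde\mu:=\mu-\lambda>0$. Suppose that*

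$$0\le\frac{3(\beta^2L^2+\mu^2)}{\theta^2\tilde\mu L(\beta-3)}\le\tau\tag{9}$$

*and*

$$\Theta:=\frac1\mu\left(1-\theta\sqrt{2(1+\bar\sigma^2)}-\frac{2L}{\tilde\mu}\sqrt{(1+\theta^2)(1+\bar\sigma^2)}-\frac{2L\mu}{\tilde\mu^2}(1+\theta^2)(1+\bar\sigma^2)\right)>0.$$

*Then part a) applies and $\Theta_*\ge\Theta$. In particular,*

$$\frac1T\sum_{s=1}^T\mathbb E\|\nabla\bar F(\bar w^{(s)})\|^2\le\frac{\Delta}{\Theta T}.\tag{10}$$

**Corollary 1.** *Under the hypotheses of either part, the left side of (8) is at most $\epsilon$ whenever $T\ge\Delta/(\Theta_*\epsilon)$.*

**Remark 2.**

(1) Part b) contains Theorem 1 of [1]. That theorem asserts (10) under Assumption 1, the hypotheses of part b), and an additional upper bound on $\tau$. For SARAH the bound is $\tau\le(5\beta^2-4\beta)/8$. For SVRG it is $\tau\le(5\beta^2-4\beta)/(8a)-2$, where $a-4\ge4\sqrt{a(\tau+1)}$. Neither bound is needed.

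(2) Lemma 1 of [1] states that these parameter conditions make the local solutions $\theta$-accurate. We neither use nor reprove that lemma. Here (9) serves only to show that $c\ge1-\theta^2$.

(3) The only randomness used in the proof is that of the indices $t_n$. The theorem therefore also holds when the samples are taken in cyclic, shuffled or any other order.

### 4.3 Choosing FedProxVR's Parameters

Part a) allows a closed-form choice. Take $\mu=4L(B+B^2)$ and $\eta=1/\mu$. Then $\rho=1/2$, so $c\ge1/4$ for every $\tau\ge1$, and $\Theta_*\ge1/(8\mu)\ge1/(64LB^2)$. Hence

$$T\ge\frac{64L(1+\bar\sigma^2)\Delta}{\epsilon}$$

rounds suffice. This includes $\tau=1$, where the returned models involve no sampled gradient. The guarantee thus shows that further local steps are safe, but it does not show that they improve the order of the communication cost. A similar caveat for FedProx appears in [3].

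## 5 CONCLUSIONS

In the regime covered by the theorem of Dinh et al., a round of FedProxVR is a perturbed gradient step, and smoothness alone bounds the perturbation. This gives a short proof of their theorem, with a better constant and no upper limit on local work. The argument relies on a large penalty and on the divergence condition (3), as the original theorem does. It makes no claim about small penalties.

## REFERENCES

[1] C. T. Dinh, N. H. Tran, T. D. Nguyen, W. Bao, A. Y. Zomaya, and B. B. Zhou. 2020. Federated Learning with Proximal Stochastic Variance Reduced Gradient Algorithms. In *ICPP '20*. doi:10.1145/3404397.3404457.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. 2017. Communication-Efficient Learning of Deep Networks from Decentralized Data. In *AISTATS*.

[3] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. 2020. Federated Optimization in Heterogeneous Networks. In *MLSys*. arXiv:1812.06127.

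[4] R. Johnson and T. Zhang. 2013. Accelerating Stochastic Gradient Descent Using Predictive Variance Reduction. In *NIPS*.

[5] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. 2017. SARAH: A Novel Method for Machine Learning Problems Using Stochastic Recursive Gradient. In *ICML*. arXiv:1703.00102.

[6] X.-T. Yuan and P. Li. 2022. On Convergence of FedProx: Local Dissimilarity Invariant Bounds, Non-smoothness and Beyond. In *NeurIPS*. arXiv:2206.05187.

[7] S. Dai, J. Pan, and M. Yan. 2026. Relative-Error Composite Federated Optimization with One Server-Side Proximal Step per Round. arXiv:2611.04448.

[8] Z. Li and J. Li. 2018. A Simple Proximal Stochastic Gradient Method for Nonsmooth Nonconvex Optimization. In *NeurIPS*. arXiv:1802.04477.

[9] S. J. Reddi, S. Sra, B. Póczos, and A. Smola. 2016. Fast Stochastic Methods for Nonsmooth Nonconvex Optimization. arXiv:1605.06900.

[10] K. Fareed and A. Lodhi. 2026. Variance Reduction Note 9: The Convergence of SARAH. arXiv:2612.12691.

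[11] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. 2020. Tackling the Objective Inconsistency Problem in Heterogeneous Federated Optimization. In *NeurIPS*. arXiv:2007.07481.

[12] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. 2020. SCAFFOLD: Stochastic Controlled Averaging for Federated Learning. In *ICML*.

[13] A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani. 2021. Linear Convergence in Federated Learning: Tackling Client Heterogeneity and Sparse Gradients. In *NeurIPS*.

[14] A. Beznosikov and M. Takáč. 2021. Random-Reshuffled SARAH Does Not Need Full Gradient Computations. arXiv:2111.13322.

[15] D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, and A. Beznosikov. 2025. Variance Reduction Methods Do Not Need to Compute Full Gradients: Improved Efficiency through Shuffling. arXiv:2502.14648.

[16] Y. Nesterov. 2018. *Lectures on Convex Optimization*. Springer.

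## A REVIEW OF USEFUL EXISTING RESULTS

We need one standard fact [16, Lemma 1.2.3]. If $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$, then for all $x,u$,

$$F(x+u)\le F(x)+\langle\nabla F(x),u\rangle+\tfrac L2\|u\|^2.\tag{11}$$

By (1), this applies to $\bar F$, which is an average of the $f_i$.

## B PROOF OF LEMMA 1

Put $z_t:=\mu(w_0-w_t)$. Since $\rho\eta\mu=1-\rho$, equations (4) and (5) become

$$z_0=0,\qquad z_{t+1}=\rho z_t+(1-\rho)v_t.\tag{12}$$

Hence

$$z_t=\sum_{j=0}^{t-1}(1-\rho)\rho^{t-1-j}\,v_j .\tag{13}$$

The weights in (13) are positive and sum to $1-\rho^t$. So (7) follows once we show that

$$\|v_t-g\|\le2\kappa\|g\|\qquad(0\le t\le\tau).\tag{14}$$

This holds for $t=0$, because $v_0=g$.

*FedProxVR with SVRG.* Suppose that (14) holds for all $j<t$. Then $\|v_j\|\le2\|g\|$ for these $j$, so $\|z_t\|\le2\|g\|$ by (13). Now (6b) and (1) give

$$\|v_t-g\|\le L\|w_t-w_0\|=\kappa\|z_t\|\le2\kappa\|g\|.$$

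*FedProxVR with SARAH.* Put $d_t:=z_t-z_{t-1}$, so that $d_1=(1-\rho)g$. By (6a) and (1), $\|v_t-v_{t-1}\|\le\kappa\|d_t\|$. Subtracting consecutive instances of (12) and using $\kappa\le1/2$, we get

$$\|d_{t+1}\|=\|\rho d_t+(1-\rho)(v_t-v_{t-1})\|\le\frac{1+\rho}2\|d_t\|.$$

Summing the geometric series gives

$$\|v_t-g\|\le\kappa\sum_{j=1}^t\|d_j\|\le\kappa\,\frac{(1-\rho)\|g\|}{1-\frac{1+\rho}2}=2\kappa\|g\|.\qquad\blacksquare$$

## C PROOF OF THEOREM 1

*Part a).* Since $B\ge1$, the hypothesis gives $\kappa<1/4$, so Lemma 1 applies. Fix a round $s$ and condition on $x:=\bar w^{(s-1)}$. Write $g_n:=\nabla F_n(x)$ and $G:=\nabla\bar F(x)=\sum_np_ng_n$. By (3), and then by the Cauchy–Schwarz inequality,

$$\sum_np_n\|g_n\|^2=\|G\|^2+\sum_np_n\|g_n-G\|^2\le B^2\|G\|^2,\qquad\sum_np_n\|g_n\|\le B\|G\|.\tag{15}$$

Let $y_n:=\mu(x-w_n^{(s)})$ and $\alpha_n:=1-\rho^{t_n}\in[0,1]$. Lemma 1 gives $\|y_n-\alpha_ng_n\|\le2\kappa\alpha_n\|g_n\|$, and hence $\|y_n\|\le2\alpha_n\|g_n\|$. Since $\bar w^{(s)}=x-\frac1\mu\sum_np_ny_n$, we have

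$$\bar F(\bar w^{(s)})-\bar F(x)\le\frac1\mu\sum_np_n\Big(-\langle G,y_n\rangle+\frac\kappa2\|y_n\|^2\Big)\tag{16}$$

$$\le\frac1\mu\sum_np_n\alpha_n\Big(-\langle G,g_n\rangle+2\kappa\|G\|\|g_n\|+2\kappa\|g_n\|^2\Big).\tag{17}$$

Here (16) uses (11) and the convexity of $\|\cdot\|^2$, and (17) uses the two bounds on $y_n$ and $\alpha_n^2\le\alpha_n$.

The only random quantities in (17) are the $\alpha_n$, and each has mean $c$. Therefore (15) yields

$$\mathbb E\big[\bar F(\bar w^{(s)})\mid x\big]-\bar F(x)\le-\frac c\mu\big(1-2\kappa B-2\kappa B^2\big)\|G\|^2=-\Theta_*\|G\|^2.$$

Take expectations and sum over $s=1,\dots,T+1$, where the last round is used only in the analysis. This gives $\Theta_*\sum_{s=0}^{T}\mathbb E\|\nabla\bar F(\bar w^{(s)})\|^2\le\Delta$, which implies (8).

*Part b).* Since $0<\tilde\mu\le\mu$, a term-by-term comparison gives

$$0<\mu\Theta\le1-\theta B-2\kappa(B+B^2),\tag{18}$$

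so part a) applies. Condition (9) forces $\beta>3$. With $r:=\beta L/\mu$, it then gives

$$\theta^2\tau\ge3\Big(r+\frac1r\Big)\ge r+1=\frac1{1-\rho}.$$

Consequently,

$$1-c=\frac1{\tau+1}\sum_{t=0}^\tau\rho^t\le\frac1{\tau(1-\rho)}\le\theta^2 .$$

Using $c\le1$, then $\theta^2\le\theta B$ and (18), we conclude that

$$\mu\Theta_*\ge1-\theta^2-2\kappa(B+B^2)\ge\mu\Theta.\qquad\blacksquare$$

*A note on the hypothesis.* Theorem 1 of [1] refers to the conditions in that paper's Lemma 1, which are the parameter bounds listed in Remark 2(1). The bound (10) also holds if (9) is replaced by the conclusion of that lemma, namely $\mathbb E[\|\nabla(F_n+h_s)(w_n^{(s)})\|\mid x]\le\theta\|g_n\|$. Indeed, (18) still gives $\kappa<1/4$, so $\|y_n\|\le2\|g_n\|$ by our Lemma 1. The identity $y_n=\nabla F_n(w_n^{(s)})-\nabla(F_n+h_s)(w_n^{(s)})$ and (1) then give $\mathbb E[\|y_n-g_n\|\mid x]\le(\theta+2\kappa)\|g_n\|$. By (15), (16) and (18), the expected decrease in a round is at least $\Theta\|G\|^2$, and summing over the rounds proves (10).
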